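# A Short Proof of the Error Bound for Distributed Online System Identification Using Reverse Experience Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent can identify a linear time-invariant (LTI) system from streaming data if each buffer of data is replayed backward. Chang and Shahrampour introduced a multi-agent version of this method, DSGD-RER, and bounded the estimation error of every agent. Their proof rests on spectral-norm estimates for products of random matrices. We give a short, self-contained proof that needs no such estimates. We propagate one test vector through the updates in reverse and show that its length satisfies a scalar queueing inequality. A single bound on this length controls both the bias and the variance. The theorem is recovered in full, with explicit constants.

## I. Introduction

Learning the transition matrix of an LTI system from its trajectory is a basic task in control and time-series analysis. When the whole trajectory is available, least squares has sharp finite-time guarantees [3], [4]. For streaming data, Jain, Kowshik, Nagaraj and Netrapalli [2] obtained comparable guarantees using stochastic gradient descent with reverse experience replay (SGD-RER).

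Chang and Shahrampour [1] extended this method to $m$ communicating agents and showed that the variance term in the error decreases as $1/\sqrt m$. Their proof uses nine auxiliary statements, four of which defer to proofs in [2]. Its core is a chain of matrix estimates:

1. a two-sided bound on the product of the update matrices in a buffer;
2. contraction of that product with constant probability;
3. decay in spectral norm of products over many buffers;
4. a bound on sums of these products.

Bias and variance are then analyzed separately, conditionally on good events.

In this paper, we prove the main theorem of [1] without that chain. We fix a test direction at the start and follow the corresponding *adjoint vector*. Once this vector is long, its length changes by at most $1-2Q$ per buffer, where $Q\ge0$ has conditional mean one. It therefore behaves like a stable queue, and a scalar Chernoff bound keeps it short. A second Chernoff bound handles the noise. Neither bound is conditioned on a good event. Apart from a standard bound on the states, the rest of the argument is deterministic.

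**Related Work:** The closest works are [1] and [2]. From them we take the coupled process, the comparison with a fully connected network, and the cancellation between the noise variance and the contraction of the updates [1, Lemma 2]. Our Lemma 2 merges Lemmas 9 and 10 of [1]. Our adjoint is essentially their sum of matrix products applied to a fixed vector. What is new is the direct control of this vector, which replaces Lemmas 4–7 of [1] and the separate bias calculation, and reduces the variance analysis to a few lines.

The queueing argument is classical [10]–[12]. The comparison of a slowly moving vector with its initial value is borrowed from persistency-of-excitation proofs in adaptive control [13]. Reverse replay has also been analyzed for non-linear systems [5] and for Q-learning [6], [7], where [7] treats the buffer product by expanding it and counting terms. General results on random matrix products and averaged linear stochastic approximation appear in [8], [9]. Our proof does not invoke any result from these works.

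## II. Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $[m]$ | $\{1,\dots,m\}$ |
| $\Vert\cdot\Vert$ | Euclidean norm for vectors, spectral norm for matrices |
| $\sigma_{\max},\ \sigma_{\min}$ | Extreme singular values |
| $\preceq$ | Positive semi-definite order |
| $\mathbb E,\ \mathbb P$ | Expectation and probability |

### B. Distributed Online System Identification

The model is that of [1]. Agent $k\in[m]$ observes
$$x^k_{n+1}=Ax^k_n+w^k_n,$$
where $A\in\mathbb R^{d\times d}$ is unknown. The noise vectors are i.i.d. over agents and times, with mean zero and covariance $\Sigma\succ0$.

**Assumption 1.** $\|A\|<1$.

The stationary distribution $\pi$ is then the law of $\sum_{n\ge0}A^nw^1_n$. Its covariance is $G=\sum_{n\ge0}A^n\Sigma(A^n)^\top\succ0$.

**Assumption 2.** For all $z\in\mathbb R^d$, $\ \mathbb E\exp\langle z,w^k_n\rangle\le\exp(C_\mu z^\top\Sigma z/2)$.

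Comparing second-order terms at $z=0$ shows that $C_\mu\ge1$.

**Problem Statement:** Every agent must estimate $A$ online, using its own trajectory and its neighbors' estimates. We seek a high-probability bound on each agent's error in spectral norm.

**Network Structure:** Communication is described by a symmetric doubly stochastic matrix $P$, with connected graph and positive diagonal. Let $\beta=\|P-\frac1m\mathbf 1\mathbf 1^\top\|$ be its second largest singular value. By Cauchy–Schwarz,
$$\sum_{j=1}^m\Big|[P^\tau]_{jk}-\frac1m\Big|\le\sqrt m\,\beta^\tau,\qquad k\in[m].\tag{1}$$

## III. Algorithm and Theoretical Results

### A. Distributed SGD with Reverse Experience Replay

The horizon $T=NS$ is divided into $N$ buffers of length $S=B+u$. The first $u$ transitions of each buffer are skipped. Write $x^{k,t}_i=x^k_{St+i}$ and $w^{k,t}_i=w^k_{St+i}$. A gradient step of size $\gamma>0$ is the map
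$$f^{k,t}_i(X)=X-2\gamma\big(Xx^{k,t}_i-x^{k,t}_{i+1}\big)(x^{k,t}_i)^\top .$$

> **Algorithm 1 (DSGD-RER [1]).** Initialize $X_k=A_0:=0$ for all $k\in[m]$. For $t=0,\dots,N-1$:
>
> 1. For $i=S-1,S-2,\dots,u$, update all agents simultaneously by
> $$X_k\leftarrow\sum_{j=1}^m[P^\tau]_{jk}\,f^{j,t}_i(X_j).$$
> 2. Record $A^t_k=X_k$.
>
> Agent $k$ outputs $\hat A^k_{0,N-1}=\frac1N\sum_{t=0}^{N-1}A^t_k$.

Multiplication by $P^\tau$ amounts to $\tau$ rounds of averaging with neighbors.

**Coupled Process:** Following [1], [2], draw fresh independent states $\tilde x^{k,t}_0\sim\pi$ and set
$$\tilde x^{k,t}_{i+1}=A\tilde x^{k,t}_i+w^{k,t}_i,\qquad 0\le i<S.$$
Every coupled state has law $\pi$, and different buffers of this process are independent.

### B. Theoretical Guarantee

Fix any $\rho,v>0$ and define
$$\eta=\gamma B\sigma_{\min}(G),\qquad L=64C_\mu^2\big(d+\log(NT^v)\big),\qquad h=\frac4\eta+L.$$

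**Theorem 1.** *Under Assumptions 1–2, let $R$ satisfy the following conditions.*

1. $\gamma RB\le\frac18$.
2. $R\ge11C_\mu\sigma_{\max}(G)\big(2d+(\rho+1)\log T\big)$, *and* $\mathbb P(\|x^k_0\|>\sqrt R/2)\le T^{-\rho}$ *for all $k$.*

*Put*
$$\varepsilon=2\sqrt m\,\beta^\tau\gamma RT^2+(16\gamma^2R^2T^2+8\gamma RT)\|A^u\|.$$
*With probability at least $1-\big(\frac{4m}{T^\rho}+\frac2{T^v}\big)$, all agents $k\in[m]$ satisfy*
$$\|\hat A^k_{0,N-1}-A\|\le\varepsilon+\sqrt{\frac{8\gamma C_\mu\sigma_{\max}(\Sigma)(4d+v\log T)(1+2h)}{Nm}}+\frac{\sqrt2\,h\|A_0-A\|}{N}.\tag{2}$$
*On the same event, the bound of [1, Theorem 1] holds:*
$$\begin{aligned}\|\hat A^k_{0,N-1}-A\|\le\ &\varepsilon+\sqrt{\frac{8\gamma C_\mu\sigma_{\max}(\Sigma)(c_6d+v\log T)(1+2\alpha)}{Nm}}+\frac{\zeta\|A_0-A\|}{N}\\&+\frac{4\|A_0-A\|}{c_1\eta N}\exp\Big(-\frac{c_1\eta}{2}(\lceil\zeta\rceil+1)\Big).\end{aligned}\tag{3}$$
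*Here $\zeta=\max\{(c_4d+\log(NT^v))/c_3-1,\ c_2\}$ and $\alpha=c_5(\zeta+1/\eta)$, with*
$$c_1=\tfrac18,\qquad c_2=1,\qquad c_3=\tfrac1{256C_\mu^2},\qquad c_4=2,\qquad c_5=c_6=4.$$

**Remark 1.** Condition 2 makes explicit the requirement in [1] that $\sqrt R$ bound the states with high probability. For $d=O(\log T)$, its first part is the hypothesis $R=\Omega(C_\mu\sigma_{\max}(G)\log T)$ of [1].

The initial law is left implicit in [1], which imports its state bound from the stationary setting of [2]. The second part of condition 2 is automatic for a stationary start, by (F3) below. It also holds for any deterministic start of norm at most $\sqrt R/2$, including zero.

The other restrictions in [1] on $d,B,u,\gamma,\tau$ are not needed. The failure probability there is $5m/T^\rho+3/T^v$, so Theorem 1 contains the main theorem of [1].

## IV. Conclusion

We proved the error bound for DSGD-RER by following one adjoint vector. Its final length bounds the bias, and the squared length it loses along the way bounds the variance. Both are controlled by the same queueing inequality. It would be interesting to know whether this approach also shortens the analysis of non-linear systems in [5].

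## V. Appendix

### A. Notations and Proof Sketch

We use three textbook facts (see, e.g., [14]). They are proved in Section VI-A.

**(F1)** If $Y_1,\dots,Y_n$ are adapted to a filtration $(\mathcal F_j)$ and $\mathbb E[e^{Y_j}\mid\mathcal F_{j-1}]\le1$, then $\mathbb P(\sum_jY_j>\ell)\le e^{-\ell}$.

**(F2)** There is a set $\mathcal U$ of at most $5^d$ unit vectors such that, for all $x\in\mathbb R^d$ and $X\in\mathbb R^{d\times d}$,
$$\|x\|\le\tfrac87\max_{a\in\mathcal U}a^\top x,\qquad\|X\|\le\sqrt2\max_{a,y\in\mathcal U}a^\top Xy.$$

**(F3)** Let $s=\sum_{0\le n<n_0}A^nw_n$, where $n_0\le\infty$ and the $w_n$ are independent copies of the noise. For all $z\in\mathbb R^d$, and for $R$ as in condition 2,
$$\mathbb E\langle s,z\rangle^4\le16C_\mu^2(z^\top Gz)^2,\qquad\mathbb P(\|s\|>\sqrt R/2)\le T^{-\rho-1}.$$

**Reference Estimate:** Run Algorithm 1 on the coupled process, with $\frac1m\mathbf 1\mathbf 1^\top$ in place of $P$. All agents then hold the same matrix. Let $\tilde A^t$ be its value after buffer $t$, let $\tilde A^{-1}=A_0$, and put $\bar A=\frac1N\sum_{t=0}^{N-1}\tilde A^t$. Step $i$ of buffer $t$ maps its error $E$ to $E(I-K^t_i)+W^t_i$, where
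$$K^t_i=\frac{2\gamma}m\sum_{k=1}^m\tilde x^{k,t}_i(\tilde x^{k,t}_i)^\top,\qquad W^t_i=\frac{2\gamma}m\sum_{k=1}^mw^{k,t}_i(\tilde x^{k,t}_i)^\top .$$
Unless indicated otherwise, sums range over $0\le t<N$ and $u\le i<S$.

**Adjoint Vector:** Fix a unit vector $y$. Start from $b^N=0$ and, for $t=N-1,\dots,0$, define
$$z^t_u=y+b^{t+1},\qquad z^t_{i+1}=(I-K^t_i)z^t_i\quad(u\le i<S),\qquad b^t=z^t_S.$$
If $E$ and $E'$ are the errors before and after step $i$ of buffer $t$, then $E'z^t_i=Ez^t_{i+1}+W^t_iz^t_i$. Summing over the buffer gives
$$(\tilde A^t-A)(y+b^{t+1})=(\tilde A^{t-1}-A)b^t+\sum_iW^t_iz^t_i.$$
Summing over $t$ then gives
$$N(\bar A-A)y=(A_0-A)b^0+\sum_{t,i}W^t_iz^t_i.\tag{4}$$

We attach two nonnegative scalars to each buffer:
$$V_t=\sum_i(z^t_i)^\top K^t_iz^t_i,\qquad Q_t=\frac1{mB}\sum_{k,i}\frac{\langle\tilde x^{k,t}_i,z^t_u\rangle^2}{(z^t_u)^\top Gz^t_u},$$
with $Q_t=1$ if $z^t_u=0$. The quantities $z^t_i,b^t,V_t,Q_t$ all depend on $y$.

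Step (I) below reduces the theorem to a bound on $\bar A-A$. Step (II) shows that $\|b^t\|\le h$, which bounds the first term of (4). Step (III) uses the same inequality to bound the second term.

### B. Proof of the Main Theorem

**(I) Reduction to the reference estimate.** Let $\mathcal D$ be the event that all actual and coupled states have norm at most $\sqrt R$.

Each of the $mT$ vectors $x^k_n-A^nx^k_0$, $1\le n\le T$, is distributed as a sum in (F3). So is each of the $mN(S+1)\le2mT$ coupled states. Together with the condition on $x^k_0$, a union bound gives $\mathbb P(\mathcal D^c)\le4mT^{-\rho}$. On $\mathcal D$, the deterministic Lemma 2 (Section VI-B) gives
$$\|\hat A^k_{0,N-1}-\bar A\|\le\varepsilon\quad\text{for all }k.\tag{5}$$

**(II) The adjoint stays short.** First we work on $\mathcal D$, fix a buffer $t$, and drop that superscript from $K^t_i$ and $z^t_i$. Since $0\preceq K_i\preceq2\gamma RI\preceq I/(4B)$, we have
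$$\|K_iz_i\|^2\le\frac{z_i^\top K_iz_i}{4B}.$$
One consequence is $\|z_{i+1}\|^2\le\|z_i\|^2-z_i^\top K_iz_i$, which sums to
$$\|b^t\|^2\le\|z_u\|^2-V_t.\tag{6}$$
Another, by Cauchy–Schwarz, is $\|z_i-z_u\|^2\le B\sum_{j=u}^{S-1}\|K_jz_j\|^2\le V_t/4$. The triangle inequality therefore gives
$$\Big(\sum_i\|K_i^{1/2}z_u\|^2\Big)^{1/2}\le\sqrt{V_t}+\Big(\sum_i\frac{\|z_u-z_i\|^2}{4B}\Big)^{1/2}\le\frac54\sqrt{V_t}.$$
The sum on the left equals $2\gamma BQ_t\,z_u^\top Gz_u\ge2\eta Q_t\|z_u\|^2$. As $25/16<2$, we get $V_t\ge\eta Q_t\|z_u\|^2$. Then (6) and $\sqrt{1-x}\le1-x/2$ yield
$$\|b^t\|\le(1-\eta Q_t/2)\|z_u\|.$$
If $\|z_u\|\le4/\eta$, then $\|b^t\|\le4/\eta$. Otherwise $\|b^t\|\le\|z_u\|-2Q_t$. Since $\|z_u\|\le\|b^{t+1}\|+1$, we obtain the queueing inequality
$$\|b^t\|\le\max\big\{4/\eta,\ \|b^{t+1}\|+1-2Q_t\big\}\quad\text{on }\mathcal D.\tag{7}$$

Next we bound the increments $1-2Q_t$, without reference to $\mathcal D$. Condition on the coupled states of the buffers after $t$. These determine $z^t_u$ and are independent of buffer $t$. Each term averaged in $Q_t$ thus has conditional mean $1$ and, by (F3), conditional second moment at most $16C_\mu^2$. By linearity and convexity, the same holds for $Q_t$. Take $\theta=1/(32C_\mu^2)$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
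$$\mathbb E\big[e^{\theta(1-2Q_t)}\,\big|\,\text{buffers after }t\big]\le e^\theta(1-2\theta+32C_\mu^2\theta^2)=e^\theta(1-\theta)\le1.$$
Apply (F1), revealing buffers in decreasing order, to each of at most $N^2$ intervals and each $y\in\mathcal U$. Except with probability $5^dN^2e^{-\theta L}\le T^{-v}$,
$$\sum_{r=t}^{t'-1}(1-2Q_r)\le L\quad\text{for all }0\le t\le t'\le N\text{ and }y\in\mathcal U.\tag{8}$$

Suppose that $\mathcal D$ and (8) hold. Given $t$, let $t'\ge t$ be the smallest index with $\|b^{t'}\|\le4/\eta$, which exists because $b^N=0$. At each index $t,\dots,t'-1$, the second entry of the maximum in (7) applies. Adding these inequalities gives
$$\|b^t\|\le4/\eta+L=h\quad\text{for all }t\text{ and all }y\in\mathcal U.\tag{9}$$
By (6), $V_t\le(1+\|b^{t+1}\|)^2-\|b^t\|^2$. The squared norms telescope and $b^N=0$, so
$$\sum_tV_t\le\sum_t\big(1+2\|b^{t+1}\|\big)\le N(1+2h).\tag{10}$$

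**(III) The noise term.** Define the deterministic numbers
$$\kappa=\frac{\gamma C_\mu\sigma_{\max}(\Sigma)}m,\qquad\ell=4d+v\log T,\qquad\lambda=\sqrt{\frac{\ell}{\kappa N(1+2h)}}.$$
Reveal the coupled process in the order in which the adjoint visits it: $t$ decreasing and, within each buffer, $i$ increasing. Precisely, let $\mathcal F^t_i$ be generated by the coupled states of the buffers after $t$ and by $\tilde x^{k,t}_j$ for $j\le i$, $k\in[m]$.

Then $z^t_i$ and $K^t_i$ are $\mathcal F^t_i$-measurable. The vectors $w^{k,t}_i$, $k\in[m]$, are independent of each other and of $\mathcal F^t_i$, and they are measurable at the next stage. For a unit vector $a$, Assumption 2 gives
$$\log\mathbb E\big[e^{\lambda a^\top W^t_iz^t_i}\,\big|\,\mathcal F^t_i\big]\le\frac{2\lambda^2\gamma^2C_\mu\sigma_{\max}(\Sigma)}{m^2}\sum_{k=1}^m\langle\tilde x^{k,t}_i,z^t_i\rangle^2=\lambda^2\kappa\,(z^t_i)^\top K^t_iz^t_i.$$
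Apply (F1) to the variables $\lambda a^\top W^t_iz^t_i-\lambda^2\kappa(z^t_i)^\top K^t_iz^t_i$. Except with probability $25^de^{-\ell}\le T^{-v}$,
$$\sum_{t,i}a^\top W^t_iz^t_i\le\lambda\kappa\sum_tV_t+\frac\ell\lambda\quad\text{for all }a,y\in\mathcal U.\tag{11}$$

**(IV) Combining the bounds.** The events $\mathcal D$, (8) and (11) hold together with probability at least $1-4mT^{-\rho}-2T^{-v}$. On their intersection, substituting (9)–(11) into (4) gives
$$N\,a^\top(\bar A-A)y\le h\|A_0-A\|+2\sqrt{\kappa\ell N(1+2h)}\quad\text{for all }a,y\in\mathcal U.$$
Now (F2) and (5) prove (2).

For (3), the stated constants give $\zeta=4L+256C_\mu^2d-1\ge4L+2$, and hence $\alpha\ge h$. Using $4e^{-x}\ge1-x$ and $\lceil\zeta\rceil\le\zeta+1$, we also have
$$\zeta+\frac4{c_1\eta}\exp\Big(-\frac{c_1\eta}2(\lceil\zeta\rceil+1)\Big)\ge\zeta+\frac8\eta-\frac{\zeta+2}2\ge2L+\frac8\eta=2h.$$
So the right side of (3) is at least the right side of (2). ∎

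## VI. Supplementary Material

### A. Proofs of the Standard Facts

*Proof of (F1).* The tower property gives $\mathbb E\exp(\sum_jY_j)\le1$. Apply Markov's inequality. ∎

*Proof of (F2).* Let $\mathcal U$ be a maximal set of unit vectors with pairwise distances greater than $1/2$. The balls of radius $1/4$ around them are disjoint and lie in a ball of radius $5/4$, so $|\mathcal U|\le5^d$. Every unit vector is within $1/2$ of some $a\in\mathcal U$, and so has inner product at least $7/8$ with it. This proves the vector bound. Applying it twice gives
$$\|X\|\le\tfrac87\max_{a\in\mathcal U}\|X^\top a\|\le\big(\tfrac87\big)^2\max_{a,y\in\mathcal U}a^\top Xy,$$
and $(8/7)^2<\sqrt2$. ∎

*Proof of (F3).* For $z\ne0$, put $\xi=\langle s,z\rangle/\sqrt{C_\mu z^\top Gz}$. Assumption 2 and independence give $\mathbb Ee^{r\xi}\le e^{r^2/2}$ for all real $r$, using Fatou's lemma if $n_0=\infty$. From $1+\xi^4/24\le\cosh\xi$ we get $\mathbb E\xi^4\le24(\sqrt e-1)<16$.

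Markov's inequality gives $\mathbb P(\xi>r)\le e^{-r^2/2}$ for $r\ge0$. By (F2) and condition 2,
$$\mathbb P\big(\|s\|>\tfrac12\sqrt R\big)\le\sum_{a\in\mathcal U}\mathbb P\big(a^\top s>\tfrac7{16}\sqrt R\big)\le5^d\exp\Big(-\frac{49R}{512\,C_\mu\sigma_{\max}(G)}\Big)\le T^{-\rho-1}.\qquad∎$$

### B. Difference between $A^t_k$ and $\tilde A^t$

**Lemma 2.** *Under condition 1 and on the event $\mathcal D$, we have $\|A^t_k-\tilde A^t\|\le\varepsilon$ for all $k$ and $t$.*

*Proof.* Fix a step $(t,i)$. Write $f^j$ for $f^{j,t}_i$, and $\tilde f^j$ for the same map built from the coupled states. Since $\|I-2\gamma xx^\top\|\le1$ whenever $\|x\|^2\le R$, both maps are 1-Lipschitz, and $\|f^j(X)\|\le\|X\|+2\gamma R$. Communication takes convex combinations, and there are $NB\le T$ steps. Hence $\|X_j\|$ and $\|f^j(X_j)\|$ never exceed $2\gamma RT$.

For $u\le l\le S$,
$$\|x^{j,t}_l-\tilde x^{j,t}_l\|=\|A^l(x^{j,t}_0-\tilde x^{j,t}_0)\|\le2\sqrt R\,\|A^u\|.$$
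Each of the two outer products in $f^j$ thus differs from its coupled version by at most $4R\|A^u\|$. It follows that
$$\|f^j(X_j)-\tilde f^j(X_j)\|\le8\gamma R(1+2\gamma RT)\|A^u\|.$$

Let $\tilde X$ be the reference iterate before the step. After the step, agent $k$ differs from the reference by
$$\sum_j\Big([P^\tau]_{jk}-\frac1m\Big)f^j(X_j)+\frac1m\sum_j\big(f^j(X_j)-\tilde f^j(X_j)\big)+\frac1m\sum_j\big(\tilde f^j(X_j)-\tilde f^j(\tilde X)\big).$$
By (1) and the bounds above, this has norm at most
$$2\sqrt m\,\beta^\tau\gamma RT+8\gamma R(1+2\gamma RT)\|A^u\|+\max_j\|X_j-\tilde X\|=\frac\varepsilon T+\max_j\|X_j-\tilde X\|.$$
The largest difference starts at zero and grows by at most $\varepsilon/T$ in each of at most $T$ steps. ∎
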